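# Universum Universality: Any Symmetric Prior Using Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which priors can be imposed on a deep tanh network by training it to answer "none of the above" on unlabeled inputs. Fix an input dimension of at least three and at least two hidden layers. For any finite list of continuous features and any sufficiently large width, we construct a finite unlabeled set on which the network has uniform output if and only if it is linear in close approximations of those features. Any level of sparsity can be enforced as well. The set can lie in an arbitrarily small ball away from the labeled data, and at fixed depth its size is optimal up to a logarithm. Consequently, a compact class of functions can be approximately imposed by uniform prescription if and only if it is symmetric and star-shaped. The proof uses the Ax–Schanuel theorem. We also show that the statement fails for deep ReLU networks and for a dustbin class.

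## Introduction

Examples are often easier to supply than a prior over functions. For this reason Vapnik (1998; 2006) proposed expressing prior knowledge through a universum, a collection of inputs belonging to none of the classes. Zhang and LeCun (2017) brought the idea to deep learning. They prescribed agnostic targets on unlabeled images, observed smaller generalization gaps, and argued that fixing the outputs on unlabeled data lowers the Rademacher complexity of the supervised problem. Their theorem compares the complexity of one class under two distributions. It holds whatever outputs are prescribed, so it leaves the main question open: which networks remain after prescription, and how much control does the universum give over them?

We answer this question for uniform prescription in deep tanh networks. Apart from one unavoidable symmetry, the control is complete. Unlabeled points alone can restrict a fully connected network to a given representation, a sparse model, the unit ball of a kernel, or the functions of another architecture. The restriction holds for every network that fits the points, with all layers free. The number of labels needed is then independent of the size of the network.

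Earlier results of this kind concern models that are linear in their parameters. Weston et al. (2006) recover $L_2$ and $L_1$ penalties from special universa. Sinz et al. (2007) interpret the hard universum constraint as an orthogonal projection in feature space, and Dhar, Cherkassky, and Shah (2018) treat multiclass machines. These arguments do not apply to a network, which can change its features to evade the constraints.

Uniform targets are also used for anomaly detection (Hendrycks, Mazeika, and Dietterich 2019), and random targets for certifying generalization (Garg et al. 2021). The latter work, like most semi-supervised theory (Göpfert et al. 2019; Golovnev, Pál, and Szörényi 2019), takes unlabeled data from the distribution of the task. Our unlabeled points avoid its support.

The closest mathematical work identifies a tanh network from its values by studying complex poles (Sussmann 1992; Fefferman 1994; Vlačić and Bölcskei 2021; Grohs and Trödler 2026). We use poles too, but we are given only zeros, and a whole prescribed family has to survive. The difficulty is that $r$ generic functions on $\mathbb R^d$ have no common zero when $r>d$. We overcome it with iterated differences, an idea known in discrete tomography as switching components (see Matoušek, Přívětivý, and Škovroň 2008). Depth is handled by the theorem of Ax (1971), with transcendence degrees counted in the manner of Zilber (2005).

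## Uniform Prescription

A $k$-way classifier outputs energies $h_1,\dots,h_k$ and gives class $i$ a probability proportional to $e^{-h_i}$. Uniform prescription trains it on unlabeled inputs with cross-entropy against the uniform distribution. This loss is minimal exactly when all differences $h_i-h_k$ vanish, so we study scalar networks and their zeros.

For two classes put $g=h_2-h_1$. A labeled example with $y=\pm1$ has loss $\log(1+e^{-yg(x)})$. An unlabeled input has loss $\log 2+\rho(g(u))$, where
$$\rho(z)=\log\cosh(z/2),\qquad |z|/2-\log2\le\rho(z)\le|z|/2. \tag{1}$$
Suppose an unlabeled input from a distribution $\mathbf U$ is presented with probability $p$. Up to an additive constant and a positive factor, the objective is
$$\mathcal L_S(g)+\Omega(g),\qquad \Omega(g)=\frac p{1-p}\,\mathrm E_{u\sim\mathbf U}[\rho(g(u))], \tag{2}$$
where $\mathcal L_S$ is the average loss on the labeled sample $S$. Unless stated otherwise, we work in the following setting.

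1. (Network assumption) The input dimension is $d\ge3$. The class $\mathcal H_W$ consists of fully connected networks with $L\ge2$ hidden tanh layers of width $W$ and an affine output. It has $P$ parameters. In the subclass $\mathcal H_{W,R}$ all parameters lie in $[-R,R]$.
2. (Universum assumption) Labeled inputs lie in a compact set $\mathcal X\subset\mathbb R^d$. Unlabeled inputs lie in a given nonempty open set $\mathcal O$ disjoint from $\mathcal X$.

Logistic sigmoid networks compute the same functions as tanh networks. We write $\|\cdot\|$ for the supremum norm on $\mathcal X$, and $\|\lambda\|_0$ for the number of nonzero entries of a vector.

## Universality

### Prescribing a Representation

**Theorem 1 (Exact prescription).** *Let $\psi_1,\dots,\psi_r\in C(\mathcal X)$ with $r\ge2$, let $1\le s\le r$, and let $\epsilon>0$. For every sufficiently large $W$ there are $f_1,\dots,f_r\in\mathcal H_W$ with $\|f_j-\psi_j\|\le\epsilon$, and a set $U\subset\mathcal O$ of at most $(P+1)(\log_2W+3r)$ points, such that*
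$$\{g\in\mathcal H_W:\ g=0\text{ on }U\}=\Big\{\sum_{j=1}^r\lambda_jf_j:\ \|\lambda\|_0\le s\Big\}. \tag{3}$$

The proof is in the supplemental material. Equation 3 is an equality of sets of functions on $\mathbb R^d$, and no bound on the weights is assumed. For $k$ classes and $s=r$, applying it to each $h_i-h_k$ shows that every network with uniform output on $U$ is a linear classifier on the features $f_j$.

The classifiers in equation 3 form a union of $\binom rs$ classes of VC dimension at most $s$. Under every labeled distribution, the Rademacher complexity of their zero-one losses on $n$ examples is therefore
$$O\Big(\sqrt{s\log(er/s)/n}\Big).$$
Neither $W$ nor $L$ appears. Thus the reduction of complexity proposed by Zhang and LeCun can occur in a deep network, by an arbitrarily large factor.

### Prescribing a Regularizer

The same control is available through the training objective. Write $\lambda\cdot\psi=\sum_j\lambda_j\psi_j$.

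**Theorem 2 (Prescription of a penalty).** *Take the data of theorem 1. For every sufficiently large $W$, and every $R$ sufficiently large given $W$, there are $p\in(0,1)$ and a finitely supported $\mathbf U$ on $\mathcal O$ with the following properties.*

*(a) If $\|\lambda\|_0\le s$ and $\|\lambda\|_1\le1$, some $g\in\mathcal H_{W,R}$ has $\|g-\lambda\cdot\psi\|\le\epsilon$ and $\Omega(g)\le\|\lambda\|_1$.*

*(b) If $g\in\mathcal H_{W,R}$ and $\Omega(g)\le1$, some $\lambda$ with $\|\lambda\|_0\le s$ has $\|g-\lambda\cdot\psi\|\le\epsilon$ and $\|\lambda\|_1\le\Omega(g)+\epsilon$.*

*(c) For every labeled sample $S$, every minimizer of equation 2 over $\mathcal H_{W,R}$ is within $\epsilon$ of a function $\lambda\cdot\psi$ whose coefficient vector attains, up to $3\epsilon$,*
$$\min_{\|\lambda\|_0\le s}\ \mathcal L_S(\lambda\cdot\psi)+\|\lambda\|_1 .$$

With $s=r$ this is the lasso over an arbitrary dictionary. With $s=1$ the network must select one hypothesis from an arbitrary list, at a price set by its scale. The second case gives a characterization.

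**Definition 1 (Prescribable class).** *A nonempty compact set $\mathcal K\subset C(\mathcal X)$ is prescribable if, for every $\epsilon>0$, there are $W,R,p,\mathbf U$ such that $\{g|_{\mathcal X}: g\in\mathcal H_{W,R},\ \Omega(g)\le1\}$ is within Hausdorff distance $\epsilon$ of $\mathcal K$.*

**Theorem 3 (Characterization).** *$\mathcal K$ is prescribable if and only if $c\mathcal K\subset\mathcal K$ for all $c\in[-1,1]$.*

*Proof.* Multiplying the output layer by $c\in[-1,1]$ preserves $\mathcal H_{W,R}$ and does not increase $\Omega$. The condition passes to compact Hausdorff limits, so it is necessary.

Conversely, apply theorem 2 with $s=1$ to a finite $\epsilon$-net $\psi_1,\dots,\psi_r$ of $\mathcal K$, allowing repetitions. By (a), every point of $\mathcal K$ is within $2\epsilon$ of a network with $\Omega\le1$. By (b), every such network is within $\epsilon$ of some $c\psi_j$ with $|c|\le1+\epsilon$. It is therefore within $\epsilon(1+\max_{\psi\in\mathcal K}\|\psi\|)$ of $\mathcal K$. ∎

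Convexity is not required. For example, $\mathcal K$ may be the set of functions computed by a ReLU convolutional network with bounded weights.

### One Universum for All Widths

In theorem 1 the universum depends on the width, and our proof needs a width at least exponential in $r$. Both costs disappear when there are fewer features than input coordinates.

**Theorem 4 (Few features).** *Let $1\le r<d$, allow any $L\ge1$, and let $\psi_1,\dots,\psi_r\in C(\mathcal X)$ and $\epsilon>0$. There are networks $f_j$ with $L$ hidden layers and $\|f_j-\psi_j\|\le\epsilon$, and a distribution $\mathbf U$ on their common zeros in $\mathcal O$, with the following property. For every $W$, almost surely over $P+1$ independent draws from $\mathbf U$, each $g\in\mathcal H_W$ that vanishes on the draws is a linear combination of $f_1,\dots,f_r$.*

Here $f_j$ only needs enough neurons to approximate $\psi_j$ on $\mathcal X$ together with a few affine functions on a cube in $\mathcal O$.

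## Effect of Size, Activation and Method

The next result shows which ingredients are needed.

**Theorem 5 (Limits of prescription).** *Let $x_1,\dots,x_n\in\mathcal X$ be distinct, and let $U\subset\mathcal O$ be compact.*

*(a) If $|U|+n\le\lfloor W/4\rfloor^2$, the networks in $\mathcal H_W$ that vanish on $U$ take every vector of values on $x_1,\dots,x_n$.*

*(b) With ReLU in place of tanh, the same holds for every $U$ once $W\ge2dn$.*

*(c) Suppose the points of $U$ are instead assigned to an extra class, as in the dustbin and background methods. There is $W_0$, depending only on $\mathcal X$, $U$ and $L$, such that every $k$-way tanh network can be given arbitrarily small loss on $U$ by adding $W_0$ to its width. Its predictions among the $k$ classes are unchanged, and its loss on labeled examples changes arbitrarily little.*

For $W\ge d$ we have $P=O(LW^2)$. By part (a), the size of the universum in theorem 1 is optimal up to a factor $O(L\log W)$.

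Parts (b) and (c) bear on the experiments of Zhang and LeCun, which used ReLU networks and found the dustbin class best. In sufficiently wide networks of that kind, fitting a universum separated from the data excludes no labeling of the training set. An explanation of gains in that regime must also involve the size of the weights or the optimizer.

## Conclusion and Outlook

For deep tanh networks, a universum can express every compact, symmetric, star-shaped prior, and no other compact prior. At fixed depth, the number of unlabeled points required is the number of parameters, up to a logarithm. The labeled sample pays only for the prescribed class.

These are results about designed universa, exact zeros and global minimizers. We do not bound $R$, $1/(1-p)$ or the numerical precision, and we make no claim about gradient descent or natural unlabeled images. Quantitative versions remain open, as does theorem 1 for $d=2$ or $L=1$.

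## Supplemental: Proofs of Theorems 1, 2, 4 and 5

We first show that, on suitable manifolds, a network vanishing on a piece of the zero set of $f$ must be a multiple of $f$. This is theorem 6. We then build hypersurfaces on each of which only one $f_j$ survives, and apply theorem 6 on each. A count of neurons shows that a network of width $W$ is determined by its restrictions to these hypersurfaces.

### Preliminaries

Let $\mathcal N_{-1}$ be the real constants, $\mathcal N_0$ the affine functions on $\mathbb R^d$, and
$$\mathcal N_\ell=\mathcal N_0+\operatorname{span}_{\mathbb R}\{\tanh B: B\in\mathcal N_{\ell-1}\}.$$
These are increasing vector spaces of analytic functions, and $\mathcal H_W\subset\mathcal N_L$ for every $W$.

A finite set $\mathcal B$ of such functions *generates* $g$ if $g=g_0+\sum_{B\in\mathcal B}b_B\tanh B$ with $g_0$ affine. It is *closed* if, for every $\ell\ge0$, each member of $\mathcal B\cap\mathcal N_\ell$ is generated by $\mathcal B\cap\mathcal N_{\ell-1}$. Finite unions of closed sets are closed. Expanding representations of least depth shows that each finite subset of $\mathcal N_\ell$ lies in a closed subset of $\mathcal N_\ell$. Likewise, each $g\in\mathcal N_\ell$ is generated by a closed subset of $\mathcal N_{\ell-1}$.

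A *patch* is a connected real-analytic submanifold $M\subset\mathbb R^d$ of positive dimension. Analytic functions on a patch form an integral domain. A finite set $\mathcal C$ of network functions *certifies* $M$ if, on $M$, its members are $\mathbb Q$-linearly independent modulo constants and
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_d,\ e^C:C\in\mathcal C)\le|\mathcal C|+\dim M .$$
The empty set certifies every open patch.

We use four published results.

- (Ax 1971) Let $y_1,\dots,y_N$ be analytic on a patch and $\mathbb Q$-linearly independent modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(y_i,e^{y_i}:i\le N)$ is at least $N$ plus the generic rank of their Jacobian.
- (Schinzel 1985) A sum of three or more nonconstant complex rational functions, each in its own variable, has an irreducible numerator when written in lowest terms. The same follows when each summand has its own group of variables. Indeed, restricting each group to a generic line preserves lowest terms and would preserve a nontrivial factorization.
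- (Sussmann 1992) If $B_i$ are nonconstant real affine functions, distinct up to sign, then $1$ and the functions $\tanh B_i$ are linearly independent.
- (Hornik 1991) Linear combinations of tanh of affine functions approximate every $C^1$ function, together with its gradient, uniformly on compact sets.

### Zeros of Ridge Sums

A *ridge sum* on $\mathbb C^N$ is a finite sum $G(z)=c+\sum_ib_i\tanh(\nu_i\cdot z+\beta_i)$ with $\nu_i\in\mathbb Q^N$ and $c,b_i,\beta_i$ real. Collect the terms with parallel slopes into functions $G_\nu(\nu\cdot z)$. Each $G_\nu$ is a meromorphic function of one variable with simple poles and an imaginary period, and it is bounded as the real part tends to $\pm\infty$.

The *poles* of $G$ are the hyperplanes $\nu\cdot z=\zeta$, where $\zeta$ is a pole of $G_\nu$. They form a locally finite family, and each carries a constant residue. By Liouville's theorem, a ridge sum without poles is constant.

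A ridge sum is *separated* if it is a sum of at least five nonconstant ridge sums in disjoint blocks of variables. Then every block has a pole, and the normal of every pole is supported in one block.

**Lemma 1 (Zeros determine a separated sum).** *Let $\Phi$ be separated, and let $\mathcal Z$ be its set of zeros outside its poles. If a ridge sum $G$ vanishes on $\mathcal Z$ outside a locally finite union of hyperplanes, then $G=\lambda\Phi$ for a constant $\lambda$.*

*Proof.* We make three observations about $\Phi$.

First, $\Phi$ does not vanish identically on any affine subspace $\Lambda$ of codimension at most two that is not contained in a pole. Consider the linear forms that are constant on $\Lambda$ and supported in at most two blocks. Their span has dimension at most two, so together they involve at most four blocks. Take a pole $H$ with normal $\nu$ in another block. It meets $\Lambda$ in a hyperplane of $\Lambda$. If a pole $H'$ with normal $\nu'$ contains $H\cap\Lambda$, then $\nu'-c\nu$ is constant on $\Lambda$ for some $c\ne0$. The choice of block forces $\nu'=c\nu$, so $H'=H$. Hence $\Phi|_\Lambda$ is unbounded near a generic point of $H\cap\Lambda$.

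Second, consider a point lying on exactly two poles, with affine equations $\zeta=0$ and $\zeta'=0$. Nearby, $\Phi=c/\zeta+c'/\zeta'+(\text{holomorphic})$ with $cc'\ne0$. Complete $\zeta,\zeta'$ to local coordinates. The implicit function theorem, applied to $\zeta\zeta'\Phi$, gives a zero
$$\zeta'=\big(-c'/c+O(\zeta)\big)\,\zeta \tag{4}$$
for every small $\zeta\ne0$ and all small values of the other coordinates.

Third, $\mathcal Z$ meets every hyperplane $H$ that is not a pole of $\Phi$. If the normal of $H$ involves at most three blocks, choose poles in two other blocks. Otherwise choose poles in any two blocks. In both cases the three normals are independent, and any vector in their span supported in one block is proportional to one of them. So a generic point of the triple intersection lies on exactly two poles. Equation 4 then gives zeros on $H$.

We now turn to $G$. By the first observation, no open piece of $\mathcal Z$ lies in a hyperplane. By continuity, $G$ vanishes on $\mathcal Z$ outside its own poles.

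Suppose $H$ is a pole of $G$ but not of $\Phi$. Then $\mathcal Z\cap H$ is nonempty and has pure codimension one in $H$. By the first observation, no open piece of it lies in another hyperplane. It therefore contains a point on no other pole of $G$. At this point $|G|$ tends to infinity, although the point is a limit of points of $\mathcal Z\setminus H$. This is a contradiction, so every pole of $G$ is a pole of $\Phi$.

Finally, take two poles of $\Phi$ from different blocks. A generic point of their intersection lies on no third pole. Near it, $G=b/\zeta+b'/\zeta'+(\text{holomorphic})$. Substituting equation 4 and letting $\zeta\to0$ gives $b/c=b'/c'$. The ratio of residues is therefore the same number $\lambda$ at all poles of $\Phi$. Then $G-\lambda\Phi$ has no poles, so it is constant, and it vanishes on $\mathcal Z\neq\emptyset$. ∎

### From Networks to Ridge Sums

Let $\mathcal C$ certify $M$. Let $\mathcal B$ be a closed set that contains $\mathcal C$ and the coordinates and generates $g$. Restrict $\operatorname{span}_{\mathbb Q}\mathcal B$ to $M$, and choose a basis modulo constants
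$$A_1,\dots,A_N,\ y_1,\dots,y_{N'},$$
with the members of $\mathcal C$ among the $y_i$. On $M$, each $B\in\mathcal B$ equals $\nu_B\cdot A+\beta_B$, where $\nu_B\in\mathbb Q^N$ and $\beta_B$ is a rational combination of the $y_i$ plus a real constant. For $x\in M$ define the ridge sum
$$G_x(z)=g_0(x)+\sum_{B\in\mathcal B}b_B\tanh(\nu_B\cdot z+\beta_B(x)).$$
Then $g(x)=G_x(A(x))$.

**Lemma 2 (Transfer).** *(a) If $g=0$ on $M$, then $G_x\equiv0$ for every $x\in M$.*

*(b) Let $\Phi$ be separated. Let $Z\subset M$ be a patch of codimension one on which $\Phi(A)=0$ and the basis remains independent modulo constants. If $g=0$ on $Z$, then $g=\lambda\Phi(A)$ on $M$ for a constant $\lambda$. If moreover $\nu_B=0$ whenever $b_B\ne0$, then $g=0$ on $M$.*

*Proof.* Let $\mu$ be a common denominator of all rational coefficients involved. Let $\mathsf A=\mathbb C[x,e^{\pm y/\mu}]$, a ring of functions on $M$. It is a domain, and the certificate bounds its transcendence degree by $N'+\dim M$. Let $\mathsf R=\mathbb C[e^{\pm z/\mu}]$, a ring of Laurent polynomials in $N$ variables. Clearing denominators gives
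$$\Gamma(x,z)=G_x(z)\prod_{B\in\mathcal B}\big(1+e^{2(\nu_B\cdot z+\beta_B(x))}\big)\in\mathsf A\otimes_{\mathbb C}\mathsf R .$$

In case (a), put $Z=M$ and $\Theta=0$. In case (b), let $\Theta$ be the reduced numerator of $\Phi$ in the variables $e^{z_i/\mu}$. It is irreducible by Schinzel's theorem, and it is not a unit of $\mathsf R$ because $\Phi$ has zeros. A tensor product of domains over $\mathbb C$ is a domain. So in both cases $\mathsf A\otimes(\mathsf R/\Theta\mathsf R)$ is a finitely generated domain, of transcendence degree at most $N+N'+\dim Z$.

Substituting $z=A(x)$ maps this domain to analytic functions on $Z$. Since $\mathcal B$ is closed, the fraction field of the image contains the basis functions as well as their exponentials. Their Jacobian has rank $\dim Z$, because $\mathcal B$ contains the coordinates. By Ax's theorem, the image has transcendence degree at least $N+N'+\dim Z$. A nonzero kernel would lower the transcendence degree, so the map is injective.

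The image of $\Gamma$ is zero, so $\Gamma$ is a multiple of $\Theta$. This proves (a).

In case (b), lemma 1 gives $G_x=\lambda(x)\Phi$ for every $x\in M$. Fix a pole of $\Phi$. The residue of $G_x$ there is a sum of some of the residues of its individual terms, and these numbers do not depend on $x$. So $\lambda(x)$ takes finitely many values. The zero sets of finitely many analytic functions $g-\lambda\Phi(A)$ thus cover $M$, and one of these functions vanishes identically.

Under the last hypothesis, $G_x$ is constant in $z$, so $\lambda(x)=0$. ∎

**Lemma 3 (Independence of neurons).** *Let $\ell\ge1$, and let $M$ be certified by a subset of $\mathcal N_{\ell-2}$. Suppose that $B_1,\dots,B_n\in\mathcal N_{\ell-1}$ are distinct up to sign on $M$, and that none agrees on $M$ with a member of $\mathcal N_{\ell-2}$. Then the $\tanh B_i$ are linearly independent on $M$ modulo $\mathcal N_{\ell-1}$.*

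*Proof.* Suppose $g=g'+\sum_ib_i\tanh B_i$ vanishes on $M$, with $g'\in\mathcal N_{\ell-1}$. Take $\mathcal B$ to contain $g'$ and the $B_i$, and represent $g'$ using $\mathcal B\cap\mathcal N_{\ell-2}$. Choose the $y_i$ to be a basis for the rational span of $\mathcal B\cap\mathcal N_{\ell-2}$ on $M$ modulo constants. Then every $\nu_{B_i}$ is nonzero, and lemma 2(a) gives
$$g'(x)+\sum_ib_i\tanh(\nu_{B_i}\cdot z+\beta_{B_i}(x))=0\quad\text{for all }x\in M,\ z\in\mathbb R^N.$$
For generic $x$, these affine functions of $z$ are distinct up to sign. Sussmann's theorem gives $b_i=0$. ∎

**Theorem 6 (Cutting a patch).** *Let $\ell\ge1$, and let $\mathcal C\subset\mathcal N_{\ell-1}$ certify $M$. Let $A_1,\dots,A_N\in\mathcal N_{\ell-1}$ be $\mathbb Q$-linearly independent on $M$ modulo $\mathcal N_{\ell-2}+\operatorname{span}_{\mathbb Q}\mathcal C$, and let $f=\Phi(A)$ with $\Phi$ separated. Let $\mathcal B_0\subset\mathcal N_{\ell-1}$ be a closed set containing $\mathcal C$, the $A_i$ and the coordinates.*

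*Suppose $f=0$ on a patch $Z\subset M$ of codimension one, and every member of $Y=\operatorname{span}_{\mathbb Q}\mathcal B_0$ that is constant on $Z$ is constant on $M$. Then the following hold.*

*(i) Every $g\in\mathcal N_{\ell-1}$ vanishing on $Z$ vanishes on $M$.*

*(ii) Every $g\in\mathcal N_\ell$ vanishing on $Z$ is a constant multiple of $f$ on $M$.*

*(iii) The set $\mathcal C\cup\{A_1,\dots,A_N\}$ certifies $Z$.*

*Proof.* Let $H_j$ be the statement that every member of $\mathcal N_j+Y$ that is constant on $Z$ is constant on $M$. We have assumed $H_{-1}$.

Suppose $H_{j-1}$ holds, where $0\le j\le\ell$, and let $g\in\mathcal N_j+Y$ vanish on $Z$. It is generated by $\mathcal B=\mathcal B_0\cup\mathcal B'$ for some closed $\mathcal B'\subset\mathcal N_{j-1}$. By the independence hypothesis, we can complete $A$ to a basis in which the $y_i$ include $\mathcal C$ and their span contains $\mathcal B\cap\mathcal N_{\ell-2}$ modulo constants. By $H_{j-1}$, this basis remains independent on $Z$. Lemma 2(b) gives $g=\lambda f$ on $M$.

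If $j\le\ell-1$, then $g$ is generated by $\mathcal B\cap\mathcal N_{\ell-2}$, whose members have $\nu_B=0$. Lemma 2(b) then gives $g=0$ on $M$, which proves $H_j$. By induction we obtain (i) at $j=\ell-1$ and (ii) at $j=\ell$.

For (iii), independence on $Z$ follows from $H_{-1}$. On $Z$, the coordinates and the $e^C$ still have transcendence degree at most $|\mathcal C|+\dim M$. The $e^{A_i}$ add at most $N-1$, because $\Phi(A)=0$. ∎

### Generic Cuts and Finite Samples

**Lemma 4 (Generic cuts).** *Let $\varphi_1,\dots,\varphi_w$ be analytic on a patch $M$. Suppose their span contains a function $\varphi$ without zeros, and functions $\varphi',\varphi''$ such that $\varphi'/\varphi$ and $\varphi''/\varphi$ have independent differentials somewhere. Fix countably many nonconstant analytic functions on $M$. For almost every $a\in\mathbb R^w$, each component of the zero set of $f_a=\sum_ia_i\varphi_i$ is a patch of codimension one on which none of the fixed functions is constant.*

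*Proof.* The set $\mathcal I=\{(u,a):f_a(u)=0\}$ is a vector bundle over $M$, hence a connected analytic manifold. For each fixed function $y$, the condition $df_a\wedge dy=0$ at $u$ defines an analytic subset of $\mathcal I$.

This subset is proper. Otherwise, taking $f_a=\varphi'-(\varphi'(u)/\varphi(u))\varphi$ shows that $d(\varphi'/\varphi)$ is a multiple of $dy$ wherever $dy\ne0$. The same holds for $\varphi''$, contrary to the hypothesis. The union of these subsets is therefore null.

By Sard's theorem, almost every $a$ is a regular value of the projection $\mathcal I\to\mathbb R^w$. This means that $df_a\ne0$ on the zero set. By Fubini's theorem in local coordinates at regular points, almost every fiber meets the null set in a set of measure zero. If $y$ were constant on a component, that whole component would lie in the null set. ∎

The next lemma is the dimension count of Sontag (2002).

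**Lemma 5 (Finite samples).** *Let $Z$ be a patch. For almost every $(u_1,\dots,u_{P+1})\in Z^{P+1}$, every $g\in\mathcal H_W$ vanishing at these points vanishes on $Z$.*

*Proof.* Suppose $g_\theta$ vanishes at the $u_i$ but not on $Z$. By analyticity, in a chart at each $u_i$, some partial derivative of $g_\theta|_Z$, possibly of order zero, vanishes at $u_i$ and has nonzero gradient there. For each of countably many choices of charts and derivatives, these conditions define a submanifold of codimension $P+1$ in $\mathbb R^P\times Z^{P+1}$. Its dimension is less than that of $Z^{P+1}$, so its projection is null. ∎

### Proof of Theorem 1

Let $\tau_j:\mathbb R^d\to\mathbb R^d$ apply tanh $j$ times to each coordinate. By lemma 3 and induction, its coordinates are linearly independent modulo $\mathcal N_{j-1}$. It is a diffeomorphism onto an open set, so Hornik's theorem also holds for neurons whose arguments are affine in $\tau_j$.

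Choose open cubes $Q_1,\dots,Q_r$ with disjoint closures in $\mathcal O$, and give each affine coordinates $\xi\in(-1,1)^d$. Call two functions on a cube *close* if their $C^1$ distance is less than a small constant depending only on $d$. We choose the constant so that two facts hold.

- The zero set of a function close to $\xi_d$ or to $\xi_d-\xi_1/2$ is a graph over $(-1,1)^{d-1}$. It has slope at most one and lies within $1/8$ in height of the corresponding hyperplane.
- Functions close to $1,\xi_1,\xi_2$ satisfy the hypothesis of lemma 4, both on the cube and on any such graph. This uses $d\ge3$.

**Step 1: sizes.** Let $t$ be the least integer with $2^{rt-2}>(r+1)W$. Put
$$K=rt,\qquad J=2^{K-t},\qquad w=\lfloor W/(sJ)\rfloor .$$
Minimality gives $2^K\le2^{r+2}(r+1)W$. Hence $K\le\log_2W+3r$, and $w\to\infty$ as $W\to\infty$. For large $W$ we have
$$swJ\le W<(s+1)wJ,\qquad W+rwJ<2^{K-2}. \tag{5}$$
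Split $\{1,\dots,K\}$ into groups $G_1,\dots,G_r$ of size $t$.

**Step 2: hypersurfaces.** For each $\alpha\in G_j$, choose
$$q_\alpha=\sum_{i=1}^{w_1}a_{\alpha i}\tanh C_{\alpha i},\qquad C_{\alpha i}\text{ affine in }\tau_{L-2}.$$
We require $q_\alpha>1/2$ on $\mathcal X$ and on the closures of the cubes other than $Q_j$. On $Q_j$, it is close to $\xi_d$ for the first $\alpha\in G_j$, and close to $\xi_d-\xi_1/2$ for the others. We also require that the span of its neurons contain functions close to $1,\xi_1,\xi_2$ on $Q_j$. A number $w_1\ge5$ independent of $W$ suffices.

These conditions are open. Perturb all linear coefficients of all $C_{\alpha i}$ to be linearly independent over $\mathbb Q$. The $C_{\alpha i}$ are then $\mathbb Q$-linearly independent modulo $\mathcal N_{L-3}$. Next perturb the $a_{\alpha i}$ to be nonzero and generic as in lemma 4. The fixed functions there are the nonconstant members of the countable set $Y$ of theorem 6, which does not depend on the $a_{\alpha i}$.

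Let $E_\alpha$ be the zero set of $q_\alpha$ in $Q_j$. Theorem 6, with $\ell=L-1$, $M=Q_j$ and $\mathcal C=\emptyset$, shows that $E_\alpha$ is certified by a subset of $\mathcal N_{L-2}$ and that
$$\{g\in\mathcal N_{L-1}:g=0\text{ on }E_\alpha\}=\mathbb R\,q_\alpha. \tag{6}$$
Lemma 3 on $\mathbb R^d$ gives
$$q_1,\dots,q_K\text{ and the coordinates of }\tau_{L-1}\text{ are linearly independent modulo }\mathcal N_{L-2}. \tag{7}$$

**Step 3: features.** For each $j$ define $f_j=\sum_{i=1}^wa'_{ji}\varphi_{ji}$, where
$$\varphi_{ji}=\sum_{I\subset\{1,\dots,K\}\setminus G_j}(-1)^{|I|}\tanh\Big(A_{ji}+\sum_{\alpha\in I}c_{ji\alpha}q_\alpha\Big)$$
and $A_{ji}$ is affine in $\tau_{L-1}$. This uses $wJ$ neurons in layer $L$. Pairing $I$ with $I\cup\{\alpha\}$ shows that
$$f_j=0\text{ on }E_\alpha\quad\text{for all }\alpha\notin G_j. \tag{8}$$

As the $c_{ji\alpha}$ tend to $+\infty$, the function $\varphi_{ji}$ tends to $\tanh A_{ji}-1$, uniformly on $\mathcal X$ and in $C^1$ on $Q_j$. Such limits span a dense set, since $A_{ji}=0$ supplies the constants. We can therefore arrange that

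- $\|f_j-\psi_j\|<\epsilon$,
- $f_j$ is close to $\xi_2$ on $Q_j$, and
- the span of the $\varphi_{ji}$ contains functions close to $1,\xi_1,\xi_2$ on $Q_j$.

The number of terms needed is independent of $W$, so it is at most $w$ for large $W$. Any further terms receive small coefficients. Perturb all the $c_{ji\alpha}$ and all linear coefficients of the $A_{ji}$ to be linearly independent over $\mathbb Q$.

If the $a'_{ji}$ are nonzero, $f_j$ is a separated ridge sum evaluated at the functions $A_{ji}$ and $c_{ji\alpha}q_\alpha$, with one block for each $i$. Fix $\gamma\in G_j$. These functions are $\mathbb Q$-linearly independent on $E_\gamma$ modulo $\mathcal N_{L-2}$. Indeed, by equation 6 a relation would put a rational combination of them in $\mathcal N_{L-2}+\mathbb Rq_\gamma$. Statement 7 and the choice of coefficients make that combination trivial.

Now perturb the $a'_{ji}$ to be nonzero and generic as in lemma 4, simultaneously on all $E_\gamma$ with $\gamma\in G_j$. Since $f_j$ changes sign on $E_\gamma$, its zero set there has a component $Z_\gamma$. Theorem 6, with $\ell=L$ and $M=E_\gamma$, gives
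$$g\in\mathcal N_L,\ \ g=0\text{ on }Z_\gamma\quad\Longrightarrow\quad g\in\mathbb Rf_j\text{ on }E_\gamma. \tag{9}$$

Let $U$ consist of $P+1$ points from each of $Z_1,\dots,Z_K$, chosen by lemma 5. By equation 8 and the definition of $Z_\gamma$, every $f_j$ vanishes on $U$. A combination of at most $s$ of the $f_j$ uses at most $swJ\le W$ neurons in layer $L$. It uses at most $d+Kw_1\le W$ neurons in each earlier layer. This proves one inclusion in equation 3.

**Step 4: matching on the hypersurfaces.** Let $g\in\mathcal H_W$ vanish on $U$. It vanishes on every $Z_\gamma$, so by statement 9 it is a multiple of $f_j$ on each $E_\gamma$ with $\gamma\in G_j$.

The multiples agree within a group. The first graph of the group crosses each of the others above the segment where $|\xi_1|\le1/2$, $\xi_2=1/2$ and the remaining base coordinates are zero. At the crossing $f_j\ne0$, since $f_j$ is close to $\xi_2$.

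Call the common multiple $\lambda_j$. By equation 8, the function
$$\tilde g=g-\sum_j\lambda_jf_j$$
vanishes on all of $E_1,\dots,E_K$.

**Step 5: the remainder is zero.** Write $\tilde g=g'+\sum_Bb_B\tanh B$, where $g'\in\mathcal N_{L-1}$, every $b_B$ is nonzero, and the $B\in\mathcal N_{L-1}\setminus\mathcal N_{L-2}$ are distinct up to sign. Let $\Sigma$ be the set of all $\pm B$. By inequality 5, $|\Sigma|<2^{K-1}$.

Take $B\in\Sigma$. By statement 7, $B\in\mathcal N_{L-2}+\mathbb Rq_\alpha$ for at most one $\alpha$. For every other $\alpha$, equation 6 shows that $B$ agrees on $E_\alpha$ with no member of $\mathcal N_{L-2}$. Restrict $\tilde g$ to $E_\alpha$, absorb into $g'$ the terms whose arguments do agree with such a member, and collect the others up to sign. By lemma 3, the term of $B$ must be canceled. So some $B'\in\Sigma$ with $B'\ne B$ agrees with $B$ on $E_\alpha$. By equation 6, $B'-B$ is a nonzero multiple of $q_\alpha$.

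Thus each point of $\Sigma$ has a neighbor in $\Sigma$ along at least $K-1$ of the independent directions $q_\alpha$. A nonempty finite set in which each point has neighbors along at least $D$ of these directions has at least $2^D$ points. To see this for $D\ge1$, choose a direction $q_\alpha$ that occurs, and a linear functional equal to one on $q_\alpha$ and zero on the other directions. Its values split the set into at least two parts. Each part has the property with $D-1$, and induction applies.

Hence $\Sigma$ is empty and $\tilde g\in\mathcal N_{L-1}$. By equation 6, $\tilde g$ is a multiple of both $q_1$ and $q_2$, so it is zero.

**Step 6: sparsity.** We now have $g=\sum_j\lambda_jf_j$ on $\mathbb R^d$. By statement 7 and the choice of coefficients, the arguments of the $rwJ$ last-layer neurons of $f_1,\dots,f_r$ are distinct up to sign and lie outside $\mathcal N_{L-2}$. By lemma 3 on $\mathbb R^d$, each one belonging to an $f_j$ with $\lambda_j\ne0$ must occur, up to sign, in the last layer of $g$. So $\|\lambda\|_0\,wJ\le W$, and inequality 5 gives $\|\lambda\|_0\le s$. ∎

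### Proof of Theorem 4

Use one cube $Q$ with closure in $\mathcal O$. Let $f_j$ be a combination of at least five neurons of its own, with arguments affine in $\tau_{L-1}$. Require that it approximate $\psi_j$ on $\mathcal X$ and be sufficiently close to $\xi_{d+1-j}$ on $Q$. Require also that the span of its neurons contain functions close to $1,\xi_1,\xi_2$. Make all linear coefficients of the arguments independent over $\mathbb Q$.

Put $M_0=Q$ and $M_j=M_{j-1}\cap\{f_j=0\}$. By the contraction mapping theorem, $M_j$ is a graph over the first $d-j$ coordinates.

For $j=1,\dots,r$ in turn, perturb the output weights of $f_j$ by lemma 4 and apply theorem 6 on $M_{j-1}$ with $\ell=L$. Part (iii) of the previous application supplies the certificate. Part (i) of the previous applications shows that no nonzero member of $\mathcal N_{L-1}$ vanishes on $M_{j-1}$, which gives the independence hypothesis.

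If $g\in\mathcal N_L$ vanishes on $M_r$, part (ii) shows that some $g-\lambda_rf_r$ vanishes on $M_{r-1}$. Continuing down to $M_0$ gives $g=\sum_j\lambda_jf_j$. Take any $\mathbf U$ with a density on $M_r$ and apply lemma 5. ∎

### Proof of Theorem 2

We may assume $\epsilon\le1$. Choose distinct $v_1,\dots,v_r\in\mathcal O$ and a large number $T$. Extend $\psi_j$ by $\psi_j(v_j)=T$ and $\psi_j(v_i)=0$ for $i\ne j$. Apply theorem 1 with accuracy $\epsilon/3$, after moving the $v_i$ from $\mathcal O$ into $\mathcal X$. Define
$$\Omega_\kappa(g)=\frac2{T+r}\sum_{j=1}^r\rho(g(v_j))+\kappa\sum_{u\in U}\rho(g(u)).$$
For each $\kappa\ge0$ this has the form of $\Omega$ in equation 2.

If $g=\sum_j\lambda_jf_j$, then $|g(v_j)-T\lambda_j|\le\|\lambda\|_1$. Inequality 1 gives
$$\frac{(T-r)\|\lambda\|_1-2r\log2}{T+r}\le\Omega_0(g)=\Omega_\kappa(g)\le\|\lambda\|_1 .$$
This proves (a) for every $\kappa$, once $R$ bounds the weights of the construction. Take $T$ large enough, in terms of $r$ and $\epsilon$, that $\Omega_0(g)\le1$ implies $\|\lambda\|_1\le\Omega_0(g)+\epsilon/2\le2$.

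Suppose (b) fails for every positive integer $\kappa$, as witnessed by $g_\kappa$. The parameters are bounded, so a subsequence converges uniformly on compact sets to some $g\in\mathcal H_{W,R}$. This limit vanishes on $U$ and has $\Omega_0(g)\le1$. By theorem 1, $g=\sum_j\lambda_jf_j$ with $\|\lambda\|_0\le s$. Then $\|g-\lambda\cdot\psi\|\le2\epsilon/3$ and $\|\lambda\|_1\le\Omega_0(g)+\epsilon/2$. The same $\lambda$ satisfies (b) for $g_\kappa$ far along the subsequence, which is a contradiction. So (b) holds for some $\kappa$.

For (c), comparison with the zero function shows that a minimizing network has $\Omega\le\log2$, and that a minimizing $\lambda^*$ has $\|\lambda^*\|_1\le\log2$. Apply (b) to the network and (a) to $\lambda^*$. Since $\mathcal L_S$ is 1-Lipschitz in $\|\cdot\|$, these replacements cost at most $2\epsilon$ and $\epsilon$ respectively. ∎

### Proof of Theorem 5

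(a) Put $N=\lfloor W/4\rfloor$. Let $\xi$ be a generic linear function followed by $L-2$ applications of tanh, so that $\xi$ is injective on $U\cup\{x_1,\dots,x_n\}$. By polynomial interpolation in $e^\xi$, any target values on these points are attained by
$$\sum_{j=0}^{N-1}e^{Nj\xi}\sum_{i=0}^{N-1}c_{ij}e^{i\xi},$$
with coefficients linear in the targets.

Each of the at most $2N$ exponentials is a limit of affine functions of one neuron, since $\frac12e^{2T}(1+\tanh(c\xi/2-T))\to e^{c\xi}$ as $T\to\infty$. Each of the $N$ products is a difference of two squares. Each square needs two neurons, since
$$\frac{\tanh(1+\eta y)+\tanh(1-\eta y)-2\tanh1}{\eta^2\tanh''(1)}\to y^2\quad\text{as }\eta\to0 .$$
This gives a continuous map from target vectors to value vectors of networks in $\mathcal H_W$, as close to the identity as we wish on any given ball. By Brouwer's theorem, its image contains the center of the ball. Choose the center to be zero on $U$ and arbitrary on the $x_i$.

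(b) For small $\eta$, the function $\max(0,1-\|x-x_i\|_1/\eta)$ equals one at $x_i$ and vanishes on $U$ and at the other labeled points. It uses $2d$ ReLUs in the first layer and one in each later layer. Take linear combinations.

(c) Choose a network $\varphi$ with $L$ hidden layers such that $\varphi\ge1$ on $\mathcal X$ and $\varphi\le-1$ on $U$, and let $W_0$ be its width. Replace $h_i$ by $h_i-T\varphi$ for $i\le k$, and keep the energy of the extra class constant. The differences between the first $k$ energies do not change. As $T\to\infty$, the probability of the extra class tends uniformly to one on $U$ and to zero on $\mathcal X$. ∎
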